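# The Limits of Optimal Direct Policy Search under Heavy-Tailed Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Direct Policy Search (ODPS), due to Glasmachers and Schmidhuber, converges in probability to the best computable performance in finite episodic POMDPs whose success function has bounded variance. We determine how far this assumption can be weakened, and when convergence can be made almost sure. Suppose that every policy has finite expected success. If the losses are uniformly integrable over policies, a computable variant of ODPS converges in mean. Under a bound on the loss tail that does not tend to zero, no agent always converges in probability. Uniform integrability does not suffice for almost sure convergence: every agent that is optimal on bounded tasks has, on some task with uniformly integrable losses, an average success with lower limit $-\infty$ almost surely. This task has one non-terminating state, two actions, a non-additive success function, and a risk-free optimal policy. We characterize the families of tail bounds that admit an almost surely optimal agent, and the oracles that compute one. Each computable tail bound tending to zero admits a computable agent, but an oracle computes one agent for all of them if and only if its Turing degree is high.

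## 1 Introduction

A reinforcement learner can be asymptotically optimal in two senses. Its average reward may be near the optimum with high probability at each late time, or it may converge to the optimum along almost every run. Only the second property rules out that a single lifetime is interrupted by ever greater disasters.

Glasmachers and Schmidhuber [6] obtain the first kind of guarantee by direct search among all programs. Their algorithm, ODPS, is computable and builds no model. It allows the success of an episode to be any function of its history, provided that the variance is bounded. It is natural to ask whether the variance is needed, whether convergence can be made almost sure, and whether the agent can remain computable.

With finitely many candidate policies there is no difficulty. Robbins' method of sparse forced sampling [12] converges almost surely whenever the means are finite. For infinitely many candidates, Yakowitz and Lowe [13] and Lai and Yakowitz [8] work under stronger moment conditions. Truncated means were used for finite-armed bandits with moments of order $1+\varepsilon$ by Bubeck et al. [5], and without knowledge of the moment bound by Ashutosh et al. [2]. The closest result under a first moment alone is due to Blanchard, Hanneke and Jaillet [4]. Their learner almost surely does as well as each of countably many actions, provided that the rewards are integrable and *nonnegative*.

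We treat unbounded losses, for which the answers turn out to be different. The table shows whether a single agent can be optimal on all tasks of a given kind. Every policy is assumed to have finite expected success, and the terms are defined in Section 2.

| Assumption | In probability | Almost surely |
|---|---|---|
| Bounded variance, or additive rewards with finite means | computable agent | computable agent |
| Loss tail below a given computable modulus | computable agent | computable agent |
| Loss tail below an unknown computable modulus | computable agent | exactly with a high oracle |
| Uniformly integrable losses | computable agent | no agent |
| No further assumption | no agent | no agent |

Our main contribution is the lower bound behind the third and fourth rows. It extracts from an arbitrary agent a function that limits the tails this agent can survive. Given the same function, a clipped form of ODPS is almost surely optimal under all those tail bounds.

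The proof uses the device of Bahadur and Savage [3], who change a mean by a large outcome too rare to be noticed. It is also known that uniform integrability yields the weak law of large numbers but not the strong law [9]. There the sequence of distributions is prescribed. Here the agent selects it, and must be drawn into danger although a risk-free optimal policy is always available. Lattimore and Hutter [10] found a computability obstruction to asymptotic optimality in non-episodic environments. High degrees entered learning theory through the theorem of Adleman and Blum [1] on identifying all computable functions in the limit. Our agents are not asked to identify anything.

## 2 Reinforcement Learning with Heavy Tails

### 2.1 POMDPs and Policies

We use the model of [6]. A POMDP has finitely many states, actions and observations, and a real reward distribution for each transition. A policy maps the observations, actions and rewards of the current episode to a distribution over actions. The POMDP is *episodic*: the mean and variance of the episode length are bounded over all policies. Each episode is an independent restart.

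Running a program for a bounded number of steps per decision, with a default output, defines a policy. Let $\pi_1,\pi_2,\dots$ be an effective list of the policies given by all pairs of a program and a time bound. We assume that programs can output deterministic choices. Throughout, $\mathbb N=\{1,2,\dots\}$.

### 2.2 Objectives and Their Tails

A *task* is such a POMDP together with a measurable real *success function* $\eta$ of the finished episode. Put
$$\rho(\pi)=\mathbb E^\pi[\eta],\qquad \rho^*=\sup_i\rho(\pi_i),\qquad K=\sup_\pi\mathbb E^\pi|\eta| .$$
**All tasks in this paper satisfy $K<\infty$.** This says only that every policy has finite expected success. Indeed, a countable mixture of policies is equivalent to one policy, obtained by updating the mixture weights on the actions taken. If $K=\infty$, we could mix policies with $\mathbb E|\eta|\ge2^i$ using weights $2^{-i}$.

With $\eta^-=\max\{-\eta,0\}$, the *loss tail* of a task is
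$$\tau(x)=\sup_\pi\mathbb E^\pi\big[\eta^-\,\mathbf 1\{\eta^->x\}\big].$$
The losses are *uniformly integrable* if $\tau(x)\to0$.

For a non-increasing $\varphi:\mathbb N\to(0,\infty)$, let $\mathcal C_\varphi$ be the class of tasks with $\tau(x)\le\varphi(x)$ for all sufficiently large $x\in\mathbb N$. It contains all tasks with bounded success. We call $\varphi$ a *modulus* if $\varphi(x)\to0$, and *computable* if an algorithm approximates its values to any requested precision.

### 2.3 Agents

An *agent* chooses each action as a measurable function of a private random seed and all past observations, including earlier episodes and their successes. Let $Y_t$ be the success of episode $t$, and let $\bar Y_t=(Y_1+\dots+Y_t)/t$.

The agent is *optimal in probability*, or *almost surely optimal*, on a task if $\bar Y_t\to\rho^*$ in the respective sense. It may also recommend a policy $\hat\pi_t$ after each episode. Its recommendations are *consistent* if $\rho(\hat\pi_t)\to\rho^*$ in probability. Optimality and consistency correspond to the online and exploration modes of [6].

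An agent is *$A$-computable* if it is a Turing machine with oracle $A\subseteq\mathbb N$ that uses fair coin flips and reads real inputs digit by digit. An oracle is *high* if $A'\ge_T\emptyset''$. We need only Martin's theorem [11]: *$A$ is high if and only if it computes a function that eventually exceeds every total computable function.* The halting problem is high, and no computable set is.

## 3 Clipped Direct Policy Search

We keep the alternation of exploration and exploitation from [6] and make two changes. Successes are clipped before they are averaged, and the exploited policy changes very rarely. The pace is set by a function $G:\mathbb N\to\mathbb N$:

- The clipping levels are $M_1=\max\{2,G(1)\}$ and $M_{n+1}=\max\{M_n^8,G(n+1)\}$. In particular $M_n\ge2^n$.
- The clipping maps are $c_n(y)=\max\{-M_n,\min\{y,M_n\}\}$.

**Algorithm 1.** Clipped ODPS

```
for n = 1, 2, ... do
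    for i = 1, ..., n do
        run π_i for (M_n)^5 episodes;
        R_i ← a rational within 1/M_n of the mean of c_n(η) in them;
    end
    b_n ← the least i ≤ n maximizing R_i;
    recommend π_{b_n} and run it for (M_{n+1})^7 episodes;
end
```

The search uses only the successes of episodes. It is computable from $G$, and hence computable for $G\equiv1$. Its performance is always measured by the unclipped successes.

## 4 Formal Optimality

**Theorem 1.** *For every $G$ and every task with uniformly integrable losses, Algorithm 1 satisfies $\rho(\pi_{b_n})\to\rho^*$ almost surely and $\mathbb E|\bar Y_t-\rho^*|\to0$.*

**Theorem 2.** *Algorithm 1 is almost surely optimal on every task that satisfies*
$$\text{(a)}\quad\sum_n\tau(M_n)<\infty\qquad\text{or}\qquad\text{(b)}\quad\int_0^\infty\sup_\pi\Pr{}^\pi(\eta<-x)\,dx<\infty .$$

Neither theorem restricts the gains beyond $K<\infty$.

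*Proof (of Theorem 1).* Define
$$\rho_n(i)=\mathbb E^{\pi_i}[c_n(\eta)],\qquad U_n=\max_{i\le n}\rho_n(i),\qquad e_n=\max_{i\le n}|R_i-\rho_n(i)|,$$
where the scores $R_i$ are those of epoch $n$. Each unrounded score has variance at most $M_n^{-3}$. Hence
$$\mathbb E[e_n]\le(nM_n^{-3})^{1/2}+M_n^{-1}\le2/M_n,\qquad U_n-2e_n\le\rho_n(b_n)\le U_n. \tag{1}$$
The negative part of $\eta-c_n(\eta)$ has expectation at most $\tau(M_n)$ under every policy. Therefore
$$\rho_n(i)\le\rho(\pi_i)+\tau(M_n),\qquad \mathbb E^{\pi_i}|\eta-c_n(\eta)|\le\rho^*-\rho_n(i)+2\tau(M_n). \tag{2}$$

For fixed $i$, dominated convergence gives $\rho_n(i)\to\rho(\pi_i)$. Together with (2), this shows $U_n\to\rho^*$. Since $\sum_n\mathbb E[e_n]<\infty$, the variable $D_n=|\rho_n(b_n)-\rho^*|$ tends to zero almost surely and in mean. The first assertion follows from
$$\rho^*-D_n-\tau(M_n)\le\rho(\pi_{b_n})\le\rho^* .$$

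Let $t_n$ be the last episode of epoch $n$, with $t_0=0$. For $t$ in epoch $n$, put $S_n(t)=\sum_{s=t_{n-1}+1}^t(Y_s-\rho^*)$. Each epoch is at least twice as long as its predecessor, which implies $t_{n+1}\ge2t_n$. Thus
$$|\bar Y_t-\rho^*|\le\frac{|S_n(t)|}{t}+\sum_{k<n}2^{k+1-n}\,\frac{|S_k(t_k)|}{t_k}. \tag{3}$$

For $n\ge2$, at least $M_n^7$ episodes precede epoch $n$, and the epoch has at most $M_n^6$ exploration episodes. Their contribution to $|S_n(t)|/t$ is at most
$$Q_n=M_n^{-7}\sum_{s\text{ exploring in epoch }n}|Y_s-\rho^*|,\qquad\text{where}\quad\mathbb E[Q_n]\le2K/M_n. \tag{4}$$
Conditionally on everything up to the choice of $b_n$, the exploitation successes of the epoch are i.i.d. For each of them write
$$Y-\rho^*=\big(\rho_n(b_n)-\rho^*\big)+\big(c_n(Y)-\rho_n(b_n)\big)+\big(Y-c_n(Y)\big). \tag{5}$$
The middle terms are conditionally centered, with variance at most $M_n^2$. Using $t\ge M_n^7$ for these terms and (2) for the last ones, we obtain
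$$\mathbb E|S_n(t)|/t\le 2K/M_n+M_n^{-5/2}+2\,\mathbb E[D_n]+2\tau(M_n).$$
This tends to zero uniformly over the epoch. Taking expectations in (3) finishes the proof. ∎

*Proof (of Theorem 2).* Put
$$\beta_n=\sup_\pi\int_{M_n}^{M_{n+2}}\Pr{}^\pi(\eta<-x)\,dx.$$
Under (a), we have $\tau\to0$ and $\beta_n\le\tau(M_n)$. Under (b), call the non-increasing integrand $F$. Then $\tau(x)\le xF(x)+\int_x^\infty F\to0$ and $\sum_n\beta_n\le2\int_0^\infty F$. In both cases the preceding proof applies, and $\sum_n\beta_n<\infty$.

Let $g_n(i)=\mathbb E^{\pi_i}|c_{n+2}(\eta)-c_n(\eta)|$. The negative part of this difference has expectation at most $\beta_n$. By (1),
$$0\le g_n(b_n)\le\rho_{n+2}(b_n)-\rho_n(b_n)+2\beta_n\le U_{n+2}-U_n+2e_n+2\beta_n .$$
The differences of the $U_n$ telescope, and $|U_n|\le K$. Consequently
$$\sum_n\mathbb E[g_n(b_n)]<\infty. \tag{6}$$

We use two standard inequalities. For independent centered $\xi_j$ and positive non-decreasing $a_j$, the Hájek–Rényi inequality [7] states
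$$\Pr\Big(\sup_j|\xi_1+\dots+\xi_j|/a_j>\varepsilon\Big)\le\varepsilon^{-2}\sum_j\operatorname{Var}(\xi_j)/a_j^2 .$$
For i.i.d. nonnegative $\xi_j$, Doob's inequality for the backward martingale of averages gives
$$\Pr\Big(\sup_j(\xi_1+\dots+\xi_j)/j>\varepsilon\Big)\le\mathbb E[\xi_1]/\varepsilon .$$

Fix $\varepsilon>0$ and $n\ge2$. The $j$-th exploitation episode of epoch $n$ has number $t\ge M_n^7+j$. Split the last term of (5) at $c_{n+2}(Y)$, and consider the largest contribution of each kind of term to $|S_n(t)|/t$ during the epoch.

- For $c_n(Y)-\rho_n(b_n)$, it exceeds $\varepsilon$ with probability at most $\varepsilon^{-2}M_n^{-5}$. This is the first inequality with $a_j=M_n^7+j$.
- For $c_{n+2}(Y)-c_n(Y)$, it exceeds $\varepsilon$ with probability at most $\mathbb E[g_n(b_n)]/\varepsilon$, by the second inequality.
- For $Y-c_{n+2}(Y)$, it is nonzero with probability at most $M_{n+1}^7K/M_{n+2}\le K/M_{n+1}$.

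All three bounds are summable, the second by (6). Also $Q_n\to0$ and $D_n\to0$ almost surely. The Borel–Cantelli lemma gives $\max_{t_{n-1}<t\le t_n}|S_n(t)|/t\to0$ almost surely, and (3) completes the proof. ∎

## 5 Formal Limits

### 5.1 Waiting Tasks

All our counterexamples have the same transitions and the same success function. Only one reward distribution $\nu$ is unknown.

There is one non-terminating state, and there are two actions. The action *wait* gives reward $0$ and ends the episode with probability $1/2$. The action *stop* ends the episode and gives a reward drawn from $\nu$.

This reward encodes a *symbol*. The value $1$ encodes a blank. The value $2^{-k}3^{y-1}$ encodes the pair $(k,y)$, where $k\in\mathbb N$ is called the *index* and $y\le1$ is an integer. We identify rewards with symbols and write $\langle z\rangle$ for the point mass at $z$. The success is
$$\eta=\begin{cases}y&\text{if the agent stops after exactly }k\text{ waits and draws }(k,y),\\0&\text{otherwise.}\end{cases}$$
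The rewards lie in $[0,1]$, the episode length has a geometric tail, and $\eta\le1$.

Let $u_k$ be the policy that waits $k$ times and then stops. These policies occur in our list. The policy $u_0$ has success $0$ with certainty, as does the policy $u_\infty$ that never stops. Nothing but survival is observed before an episode ends, so every policy $\pi$ is a mixture of the $u_k$, with weights $q_k(\pi)$ that do not depend on $\nu$. Hence, for nonnegative or integrable $f$ with $f(0)=0$,
$$\mathbb E^\pi[f(\eta)]=\sum_{k\in\mathbb N}q_k(\pi)\,2^{-k}\sum_y\nu(k,y)f(y). \tag{7}$$
In particular, $K$, $\tau$ and $\rho^*$ are suprema over the $u_k$.

We call $\nu$, and its task, *finite* if $\nu$ has finite support and rational masses. Finite waiting tasks have bounded success.

### 5.2 Lower Bounds and Classification

**Theorem 3.** *For every agent and every $\delta>0$, there is a waiting task with $\tau(x)\le\delta$ for all large $x$ on which the agent is not optimal in probability. There is also such a task on which its recommendations are not consistent.*

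Together with Theorem 1, this shows that $\mathcal C_\varphi$ admits an agent that is optimal in probability exactly when $\varphi\to0$. The next theorem is our main result.

**Theorem 4.** *Suppose an agent is optimal in probability on every finite waiting task. Then there is a function $G:\mathbb N\to\mathbb N$, with $G(n)\ge n$, that has the following property. For every modulus $\varphi$ with*
$$\varphi(G(n))>2^{-n}\quad\text{for infinitely many }n,$$
*there is a waiting task with $\tau\le\varphi$ on $\mathbb N$, in which $u_0$ is optimal and*
$$\liminf_{t\to\infty}\bar Y_t=-\infty\quad\text{almost surely.}$$
*If the agent is $A$-computable, $G$ can be taken $A$-computable. If $\varphi$ is also $A$-computable, so is the distribution $\nu$ of this task.*

**Theorem 5.** *Let $\Phi$ be a non-empty family of moduli, let $\mathcal C_\Phi=\bigcup_{\varphi\in\Phi}\mathcal C_\varphi$, and let $A$ be an oracle. The following are equivalent.*

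1. *Some $A$-computable agent is almost surely optimal on every task in $\mathcal C_\Phi$.*
2. *There is an $A$-computable $G$ such that each $\varphi\in\Phi$ satisfies $\varphi(G(n))\le2^{-n}$ for all large $n$.*
3. *Algorithm 1, with some $A$-computable $G$, is almost surely optimal on every task in $\mathcal C_\Phi$.*

*The equivalence also holds with all computability requirements removed.*

**Corollary 1.**

1. *No agent is almost surely optimal on all tasks with uniformly integrable losses.*
2. *For each computable modulus $\varphi$, some computable agent is almost surely optimal on $\mathcal C_\varphi$.*
3. *An oracle computes an agent that is almost surely optimal on $\mathcal C_\varphi$ for all computable moduli $\varphi$ if and only if it is high.*
4. *Every computable agent fails to be almost surely optimal on some waiting task that has computable $\nu$ and lies in $\mathcal C_\varphi$ for a computable modulus $\varphi$.*

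### 5.3 Baits and Traps

The construction offers a tiny gain at a fresh index, which an optimal agent must eventually pursue. It then adds a rare loss at that index, on the time scale at which the agent has committed itself. Each such trap adds to the agent's risk. The loss tail, however, is only the maximum of the tails of the individual traps, because they affect different policies $u_k$.

Fix an agent, and let $\Pr_\nu$ be the law of its run. Given the seed, the probability of a possible record of $t$ episodes is a power of $1/2$ times a product of at most $t$ symbol probabilities. So if $\mu\ge\lambda\nu$ pointwise, then
$$\Pr_\mu(B)\ge\lambda^t\Pr_\nu(B) \tag{8}$$
for every event $B$ determined by the seed and the first $t$ episodes. We call such an event a *$t$-event*.

A *stage* is a finite $\nu$ under which $\rho(u_k)\le0$ for all $k$. An index is *used* by $\nu$ if it occurs in its support. For rationals $0<\gamma<1$ and $0<\delta\le1$, a stage $\mu$ is a *$(\gamma,\delta)$-extension* of a stage $\nu$ if:

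- $\mu=(1-a)\nu+a\sigma$, where $0\le a\le\gamma$ and $\sigma$ is a distribution on pairs whose indices are not used by $\nu$;
- under $\mu$, each index $k$ not used by $\nu$ satisfies $\mathbb E^{u_k}[\eta^-]\le\delta$.

This relation is decidable. Extending only scales down the existing masses. Hence a $(\gamma',\delta)$-extension of a $(\gamma,\delta)$-extension is a $(\gamma+\gamma',\delta)$-extension, provided $\gamma+\gamma'<1$.

**Lemma 1.** *Suppose the agent is optimal in probability on all finite waiting tasks. Let $\nu$ be a stage, $B$ a $t$-event, and $L\in\mathbb N$. For all $\gamma,\delta$ as above, there are a $(\gamma,\delta)$-extension $\mu$ of $\nu$ and an $m>t$ with*
$$\Pr_\mu\big(B\cap\{\bar Y_m\le-L\}\big)\ge\frac\theta2\Pr_\nu(B),\qquad\text{where }\theta=\frac{\delta}{L+1}.$$

*Proof.* Let $k$ be an unused index. Since $\theta\le1/2$, we can choose a rational $0<\alpha\le\min\{\delta,\gamma/2\}$ with $(1-\alpha)^te^{-\theta}>1/2$. The baited distribution is
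$$\nu'=(1-\alpha)\nu+\alpha\langle(k,1)\rangle. \tag{9}$$
Under $\nu'$, the policy $u_k$ has value $v=2^{-k}\alpha>0$, and every other $u_j$ has value at most zero. Thus $\rho^*=v$.

The seed and the first $s-1$ episodes determine the agent's *plan* $k_s\in\{0,1,\dots,\infty\}$, the number of waits after which it would stop in episode $s$. We have $\mathbb E_{\nu'}[Y_s]\le v\Pr_{\nu'}(k_s=k)$. Successes are bounded, so optimality in probability gives $\mathbb E_{\nu'}[\bar Y_m]\to v$. The fraction of episodes with plan $k$ therefore tends to one in mean.

Let $I_s$ indicate that episode $s$ has plan $k$ and reaches its stop. Put $J_m=\sum_{s=t+1}^mI_s$, and let $N_m$ count all stops in the first $m$ episodes. The variables $I_s-2^{-k}\mathbf 1\{k_s=k\}$ are bounded martingale differences, and other plans have vanishing frequency. Hence
$$J_m/m\to2^{-k}\quad\text{and}\quad N_m/m\to2^{-k}\qquad\text{in }\Pr_{\nu'}\text{-probability.} \tag{10}$$

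For large $m$, put $\varepsilon=\theta2^k/m$ and $H=(L+1)m$, and add the trap:
$$\mu=(1-\varepsilon)\nu'+\varepsilon\langle(k,-H)\rangle. \tag{11}$$
Under $\mu$, the expected loss of $u_k$ is $2^{-k}\varepsilon H=\delta$. Its value is at most $2^{-k}\alpha-\delta\le-\delta/2$. So $\mu$ is a $(\gamma,\delta)$-extension of $\nu$ once $\varepsilon\le\gamma/2$.

Consider the event that $B$ occurs and that the trap symbol first appears in episode $s\in(t,m]$, under plan $k$. Away from that symbol $\mu=(1-\varepsilon)\nu'$, so this event has $\Pr_\mu$-probability
$$\varepsilon\,\mathbb E_{\nu'}\big[\mathbf 1_B\,I_s\,(1-\varepsilon)^{N_{s-1}}\big].$$
These events are disjoint for different $s$. Each implies $\bar Y_m\le(m-H)/m=-L$, since all successes are at most one. Summing over $s$ gives
$$\Pr_\mu\big(B\cap\{\bar Y_m\le-L\}\big)\ge\mathbb E_{\nu'}\big[\mathbf 1_B\,\varepsilon J_m(1-\varepsilon)^{N_m}\big].$$
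The integrand is at most $\theta2^k$. By (10) and (8), as $m\to\infty$ the right side tends to
$$\theta e^{-\theta}\Pr_{\nu'}(B)\ge\theta e^{-\theta}(1-\alpha)^t\Pr_\nu(B).$$
If $\Pr_\nu(B)>0$, this exceeds $\frac\theta2\Pr_\nu(B)$, so every large $m$ works. If $\Pr_\nu(B)=0$, the required inequality is trivial. ∎

Repeating this step makes a crash nearly certain, however small $\delta$ is. Write $C(L,t)=\{\min_{s\le t}\bar Y_s\le-L\}$.

**Lemma 2.** *Under the same assumption on the agent, for every stage $\nu$ and all $\gamma,\delta,L$, there are a $(\gamma,\delta)$-extension $\mu$ of $\nu$ and a $t$ with $\Pr_\mu(C(L,t))>1-1/L$.*

*Proof.* Let $p$ be the supremum of $\Pr_\mu(C(L,t))$ over all $t$ and all $(\gamma',\delta)$-extensions $\mu$ of $\nu$ with $\gamma'<\gamma$. Take one such pair $(\mu,t)$ and call its probability $r$.

Apply Lemma 1 to $\mu$, with $B$ the complement of $C(L,t)$ and with $\gamma''<\gamma-\gamma'$ in place of $\gamma$. The disjoint events $C(L,t)$ and $B\cap\{\bar Y_m\le-L\}$ both lie in $C(L,m)$. By (8),
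$$p\ge(1-\gamma'')^t\,r+\tfrac\theta2(1-r).$$
Let $\gamma''\to0$, and then $r\to p$. We get $p\ge p+\frac\theta2(1-p)$, so $p=1$. ∎

**Lemma 3.** *Let $\nu_0=\langle\mathrm{blank}\rangle$ and $\gamma_0=1/4$. For $j\ge1$, let $\nu_j$ be a $(\gamma_{j-1},\delta_j)$-extension of $\nu_{j-1}$, let $t_j\in\mathbb N$, and put $\gamma_j=\gamma_{j-1}/(2t_j)$. Then the $\nu_j$ converge to a distribution $\nu$, with total variation error at most $2\gamma_j$, and:*

1. *on symbols whose index is used by $\nu_j$, we have $\nu=\lambda_j\nu_j$ with $1/2\le\lambda_j\le1$;*
2. *the task of $\nu$ has $K\le2$ and $\rho(\pi)\le0=\rho^*$ for every policy $\pi$;*
3. *$\Pr_\nu(B)\ge(1-2^{-j})\Pr_{\nu_j}(B)$ for every $t_j$-event $B$.*

*Proof.* Let $a_i\le\gamma_{i-1}$ be the weight added at step $i$. Then $\sum_{i>j}a_i\le2\gamma_j$, which gives convergence with the stated error. Put $\lambda_j=\prod_{i>j}(1-a_i)\ge1-2\gamma_j$. Then $\nu\ge\lambda_j\nu_j$, with equality at the indices already used. This proves the first claim.

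It follows that each $u_k$ has value at most zero and expected loss at most one. With (7) and $\eta\le1$, this proves the second claim. The third follows from (8), because $\lambda_j^{t_j}\ge1-2\gamma_jt_j=1-\gamma_{j-1}\ge1-2^{-j}$. ∎

### 5.4 Proofs of the Theorems

*Proof (of Theorem 4).* Fix an effective list of all pairs $w=(\nu,\gamma)$ of a stage and a rational in $(0,1)$. For each $w$ and $n$, Lemma 2 supplies a $(\gamma,2^{-n})$-extension $\mu(w,n)$ of $\nu$ and a time $t(w,n)$ with
$$\Pr_{\mu(w,n)}\big(C(n,t(w,n))\big)>1-1/n. \tag{12}$$
Let $G(n)$ be the maximum of $n$ and all $|y|$ such that some $(k,y)$ lies in the support of $\mu(w,n)$, for one of the first $n$ pairs $w$.

If the agent is $A$-computable, then $\Pr_\mu(C(n,t))$ can be approximated from below with oracle $A$, uniformly in finite $\mu$, $n$ and $t$. To do so, enumerate the finite runs of the machine that witness the event. Thus (12) is semidecidable in $A$. We can find $\mu(w,n)$ and $t(w,n)$ by a search, which terminates by Lemma 2. This makes $G$ computable from $A$.

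Now let $\varphi$ be as in the theorem. We build a sequence as in Lemma 3, with $n_0=0$. Given $w=(\nu_{j-1},\gamma_{j-1})$, choose $n_j>n_{j-1}$ such that $w$ is among the first $n_j$ pairs and $\varphi(G(n_j))>2^{-n_j}$. Put
$$\nu_j=\mu(w,n_j),\qquad t_j=t(w,n_j).$$
Let $\nu$ be the limit. By Lemma 3, $u_0$ is optimal in its task.

Consider an index $k$ first used at step $j$. Under $\nu$, the losses of $u_k$ are at most $G(n_j)$, and their expectation is at most $2^{-n_j}$. Thus $\mathbb E^{u_k}[\eta^-\mathbf 1\{\eta^->x\}]$ vanishes for $x\ge G(n_j)$. For smaller $x\in\mathbb N$ it is at most
$$2^{-n_j}<\varphi(G(n_j))\le\varphi(x).$$
By (7), $\tau\le\varphi$.

Lemma 3 and (12) give
$$\Pr_\nu\Big(\inf_s\bar Y_s\le-n_j\Big)\ge(1-2^{-j})(1-1/n_j).$$
These events decrease in $j$, while the lower bounds tend to one. Hence $\inf_s\bar Y_s=-\infty$ almost surely. Each $\bar Y_s$ is finite, so the lower limit is $-\infty$ too.

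Finally, suppose that the agent and $\varphi$ are $A$-computable. Then the condition on $n_j$ is semidecidable in $A$, so the sequence $(\nu_j,\gamma_j)$ can be computed from $A$. The error bound in Lemma 3 makes $\nu$ computable from $A$. ∎

*Proof (of Theorem 3).* We may take $\delta\le1$ rational. For either assertion, failure on a finite waiting task already proves the claim, since $\tau$ then vanishes eventually. So assume that the agent has the property in question on all finite waiting tasks.

For the first assertion, apply Lemma 1 repeatedly, with $L=1$ and $B$ the sure event. This yields a sequence as in Lemma 3, with $\delta_j=\delta$, strictly increasing $t_j$, and $\Pr_{\nu_j}(\bar Y_{t_j}\le-1)\ge\delta/4$. The limit task has $\tau\le\delta$ and $\rho^*=0$. Yet $\Pr_\nu(\bar Y_{t_j}\le-1)\ge\delta/8$ for every $j$.

For the second assertion, form $\nu'$ from $\nu_{j-1}$ as in (9), with a fresh index $k$ and a positive rational $\alpha\le\min\{\delta,\gamma_{j-1}/2\}$. Under $\nu'$ we have $\rho^*>0$ and $\rho(\pi)\le q_k(\pi)\rho^*$. By consistency, there is a $t_j>t_{j-1}$ such that the event $B_j=\{q_k(\hat\pi_{t_j})\ge1/2\}$ has probability greater than $3/4$.

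Define $\nu_j$ by (11), now with $\varepsilon=\delta2^k/H$. For a large enough integer $H$, this is a $(\gamma_{j-1},\delta)$-extension, and (8) gives $\Pr_{\nu_j}(B_j)\ge3/4$. The limit task again has $\tau\le\delta$ and $\rho^*=0$. In it $\rho(u_k)\le-\delta/4$, and no policy has positive value. Therefore $\rho(\hat\pi_{t_j})\le-\delta/8$ with probability at least $3/8$, for every $j$. ∎

*Proof (of Theorem 5).* Assume 1. The class $\mathcal C_\Phi$ contains all finite waiting tasks, so Theorem 4 supplies an $A$-computable $G$. If some $\varphi\in\Phi$ violated 2 for this $G$, the agent would fail on a task in $\mathcal C_\varphi$. Thus 2 holds.

Assume 2. Every task in $\mathcal C_\varphi$ with $\varphi\in\Phi$ satisfies
$$\tau(M_n)\le\varphi(M_n)\le\varphi(G(n))\le2^{-n}$$
for all large $n$. Theorem 2(a) gives 3, and 3 implies 1. The same arguments apply without computability requirements. ∎

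*Proof (of Corollary 1).* For a function $g$ with $g(n)\ge n$, put
$$\varphi_g(x)=1/\min\{n: g(n)\ge x\}.$$
This is a modulus computable from $g$, and $\varphi_g(g(n))\ge1/n>2^{-n}$.

For parts 1 and 4, either the agent fails to be optimal in probability on a finite waiting task, or Theorem 4 applies with $\varphi=\varphi_G$. In both cases we obtain the required task.

For a computable modulus $\varphi$, a search finds a total computable $h_\varphi$ with $\varphi(h_\varphi(n))<2^{-n}$. Theorem 5 then gives part 2.

If $A$ is high, Martin's theorem supplies an $A$-computable $G$ that eventually exceeds every $h_\varphi$. So condition 2 of Theorem 5 holds for the family of computable moduli. Conversely, suppose $G$ satisfies that condition, and let $g$ be computable with $g(n)\ge n$. For large $n$,
$$\varphi_g(G(n))\le2^{-n}<\varphi_g(g(n)),$$
so $G(n)>g(n)$. By Martin's theorem, $A$ is high. This proves part 3. ∎

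## 6 Discussion

**The original assumptions.** Bounded variance over all policies implies bounded means, because the equal mixture of $\pi$ and $\pi'$ has variance at least $(\rho(\pi)-\rho(\pi'))^2/4$. Second moments are then bounded, and condition (b) follows from Markov's inequality. In the setting of [6], Algorithm 1 with $G\equiv1$ therefore converges almost surely along all episodes. The guarantee in [6] is convergence in probability at the ends of epochs.

**Additive rewards.** For the usual objective, the reward variances can be dropped altogether.

**Proposition 1.** *If $\eta$ is the sum of the rewards and all reward distributions have finite means, then Algorithm 1 is almost surely optimal for every $G$.*

*Proof.* At step $s$, draw a reward for each of the finitely many transitions, and let $W_s$ be the sum of their absolute values. The $W_s$ are i.i.d. copies of a variable $W$ with finite mean $w$. The number $\Lambda$ of steps is a stopping time, and $|\eta|\le\sum_{s\le\Lambda}W_s$.

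Truncate the $W_s$ at $x\ge1$ and center them. A union bound and Chebyshev's inequality for the stopped martingale give
$$\Pr{}^\pi(|\eta|>x)\le\mathbb E^\pi[\Lambda]\Pr(W>x)+\frac{4w^2\,\mathbb E^\pi[\Lambda^2]}{x^2}+\frac{4\,\mathbb E^\pi[\Lambda]\;\mathbb E[W^2\mathbf 1\{W\le x\}]}{x^2}.$$
Both moments of $\Lambda$ are bounded over policies, and $\int_1^\infty x^{-2}\,\mathbb E[W^2\mathbf 1\{W\le x\}]\,dx\le w$. Hence $K<\infty$ and (b) holds. ∎

In a finite episodic POMDP with integrable rewards, counterexamples like ours thus need a non-additive success function.

**A fixed tolerance.** The failure in Theorem 4 comes from pursuing arbitrarily small gains. Any fixed tolerance removes it.

**Proposition 2.** *For every rational $\varepsilon>0$ there is a computable agent such that, on every task with uniformly integrable losses, $\bar Y_t$ converges almost surely to a possibly random limit of at least $\rho^*-\varepsilon$.*

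*Proof.* Run Algorithm 1 with $G\equiv1$, but keep $b_n=b_{n-1}$ whenever the score of $b_{n-1}$ is within $\varepsilon$ of the best score. As before, $U_n\to\rho^*$ and $e_n\to0$ almost surely.

For $n'>n$ we have $\rho_{n'}(i)\ge\rho_n(i)-\tau(M_n)$. A policy newly selected in epoch $n$ therefore trails the best score of epoch $n'$ by at most
$$U_{n'}-U_n+2e_n+2e_{n'}+\tau(M_n).$$
Almost surely, for large $n$ this is below $\varepsilon$ for all $n'>n$. So $b_n$ is eventually equal to some $b$. Passing to the limit in the selection rule gives $\rho(\pi_b)\ge\rho^*-\varepsilon$.

The strong law holds simultaneously for the exploitation samples of all the countably many policies. Exploration has vanishing frequency. By (4), its contribution to $|\bar Y_t-\rho^*|$ during epoch $n\ge2$ is at most $\sum_{k\le n}(M_k/M_n)^7Q_k$, which tends to zero almost surely. Thus $\bar Y_t\to\rho(\pi_b)$. ∎

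**Bandits.** Theorems 1–5 carry over to bandits with countably many arms and uniformly bounded first absolute moments, with all suprema taken over arms. The upper bounds use only the laws of the successes of $\pi_1,\pi_2,\dots$. For the lower bounds, a bandit strategy applied to the arms $u_0,u_1,\dots$ is an agent for waiting tasks. In the resulting counterexamples, each arm takes only finitely many values.

**Scope.** The classification concerns classes defined by upper bounds on the loss tail. Other structural assumptions may allow learning without uniform integrability. We prove no convergence rates, and the epochs of Algorithm 1 grow too fast for practical use.

## 7 Conclusion

Both guarantees of ODPS extend, for a computable clipped variant, from bounded variance to uniformly integrable losses. They cannot be extended to any tail bound that stays away from zero. Almost sure optimality over a family of tail bounds requires one function that eventually limits how slowly all of them decay. Every successful agent computes such a function, and direct policy search succeeds once it is given one. For these classes of tasks, models and planning therefore cannot enlarge what is asymptotically achievable.
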